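# Locality Prevents Overfitting: The Exact Lipschitz Threshold of Local Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local Mixup* interpolates only between nearby training samples. Its original bias/variance analysis relies on segments overlapping in dimension one. We determine exactly when it generalizes for noisy data on a curved manifold of any dimension $d\ge2$. This setting includes normalized inputs and generic embeddings in high dimension. For every mixing radius and every $\mathrm{Beta}(\alpha,\alpha)$ mixing law, we find a threshold such that training over $L$-Lipschitz models is consistent if and only if $L$ is of smaller order than the threshold.

When $\alpha<d/2$, classical *Mixup* has the same threshold $n^{1/d}$ as vanilla training. An intermediate radius raises it to $n^{1/d+1/(2d-1)}$, and no method that trains on segments between samples can do better, whatever weights and labels it uses. In a polynomial range of $L$, both *Mixup* and *Local Mixup* fit the noisy training labels, yet every *Local Mixup* minimizer is consistent and no *Mixup* minimizer is.

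## 1 Introduction

A model that can vary quickly can fit the noise in its training labels. Data augmentation counters this by adding constraints between the training points. In *Mixup* (Zhang et al., 2018), the model must be close to linear along the segment joining any two samples. Long segments may cross unrelated parts of the data, which Guo et al. (2019) call *manifold intrusion*. Baena, Drumetz and Gripon (2022) therefore proposed *Local Mixup*, which discards or downweights pairs farther apart than a radius $\varepsilon$.

In dimension one, Baena et al. show that the trained model averages the labels of the segments covering a point, so that locality tunes a bias/variance trade-off. In higher dimension a test point almost surely lies on no segment, and the argument stops. There they show that $\varepsilon$ affects a lower bound on the Lipschitz constant, and they observe experimentally that intermediate locality beats both extremes. This leaves three questions. Does averaging occur in high dimension? Is an intermediate radius provably better than both extremes? Could a more elaborate choice of pairs do better still?

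We answer these questions for Lipschitz models. An $L$-Lipschitz model cannot separate virtual samples that are much closer than $1/L$, so it averages over the segments passing that close to a test point. On a curved manifold, a long segment leaves the manifold almost at once. Near the data it only repeats the label of its closest endpoint. Long segments are by far the most numerous, so in classical *Mixup* they drown out the shorter ones, which do average. Too much mixing thus increases the *variance*, even when there is no intrusion at all.

The contributions are the following.

- We give a necessary and sufficient condition for consistency, for every radius and every Beta parameter (Theorem 4.1).
- We prove that *Local Mixup* with radius $n^{-1/(2d-1)}$ has the best threshold among all pairwise mixing methods (Theorem 3.3 and Corollary 4.1.1).
- We prove a bias/variance bound that does not depend on the ambient dimension. It extends to exponential graphs, nearest neighbor graphs and approximate minimizers (Section 4.3).
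- We exhibit a regime where overfitting is benign for every *Local Mixup* minimizer and harmful for every *Mixup* minimizer (Theorem 4.7).

## 2 Related Work

**Setting and notations:** The samples $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. The inputs lie on a compact smooth submanifold $M\subset\mathbb R^D$ without boundary, of dimension $d\ge2$, diameter at most $1$ and reach at least $\tau>0$. Their law $\mu$ satisfies $\mu(B(x,r))\asymp r^d$ for $x\in M$ and $r\le1$.

The labels lie in $[0,1]$. The regression function $\eta(x)=\mathbb E[Y\mid X=x]$ is Lipschitz, and $\mathrm{Var}(Y\mid X)\ge\sigma^2>0$. We write $\xi_i=Y_i-\eta(X_i)$. The hypothesis set $\mathcal F_L$ consists of all $L$-Lipschitz maps $\mathbb R^D\to[0,1]$, with $L\ge1$, and we put
$$\delta=1/L .$$
The excess test loss of $f$ is $\|f-\eta\|^2=\int(f-\eta)^2d\mu$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d$, on the Beta parameter $\alpha$ and on the constants in our assumptions. They do not depend on $n,L,\varepsilon,D$ or the test point. We write $u_n\ll v_n$ for $u_n/v_n\to0$.

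**Theory of mixup:** Carratino et al. (2022) and Zhang et al. (2021) interpret *Mixup* as a regularizer. Chidambaram et al. (2022) describe its minimizers and give conditions under which they fit the original training set. They also remark that a virtual sample conflicts with a real one only at distances below $1/L$. Liu et al. (2023) show that prolonged *Mixup* training can hurt generalization. These works do not locate the capacity at which consistency is lost.

**Variants of mixup:** Pairs and coefficients can be learned (Guo et al., 2019), chosen by label similarity (Yao et al., 2022), matched by optimal transport (Greenewald et al., 2023), or adapted to distances (Bouniot et al., 2025). Virtual samples can also be relabeled (Sohn et al., 2022). Greenewald et al. prove that, for large batches, most of their virtual samples stay near the manifold. When they mix pairs linearly in input space, all these methods fall under Theorem 3.3.

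**Lipschitz regression and overfitting:** For fixed $L$ and no augmentation, Lipschitz least squares is analyzed by Schmidt-Hieber and Zamolodtchikov (2024), Peng (2026) and Wang (2026). Our Lemma 4.2 is a version of the local perturbation argument of the first two papers. The vanilla threshold $n^{1/d}$ is the familiar inverse spacing of the sample.

Consistent interpolation in fixed dimension is known for singular or spiky kernels (Devroye et al., 1998; Belkin et al., 2019; Haas et al., 2023), and is sensitive to the strength of the singularity (Barzilai et al., 2025). On the geometric side, arXiv:2612.32629 studies how well the lines spanned by random points cover a flat region.

**Approach of this paper:** We fix a test point and sort the segments passing within $\delta$ of it by length. For each length we compute their total weight and the effective number of independent labels they carry. Consistency depends on whether the lengths that carry the weight also carry many labels.

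## 3 Mixup on a curved manifold

### 3.1 Curved manifolds

Let $P_x$ be the orthogonal projection onto $T_xM$, and let $Q_x=I-P_x$. We use three standard consequences of positive reach (Federer, 1959; Boissonnat et al., 2019). For $x,a\in M$ and $v\in T_xM$,
$$|Q_x(a-x)|\le\frac{|a-x|^2}{2\tau},\qquad \|P_x-P_a\|\le\frac{|a-x|}{\tau},\qquad |\exp_x(v)-x-v|\le\frac{|v|^2}{2\tau}.\tag{1}$$

**Definition 3.1 (Curved manifold).** $M$ is *curved* if there is $\kappa>0$ such that
$$\mathrm{dist}\big(a+t(b-a),M\big)\ge\kappa\,t\,|a-b|^2\qquad\text{for all }a,b\in M,\ 0\le t\le\tfrac12 .$$

This excludes manifold intrusion entirely. It is also a common situation.

**Lemma 3.1.** Every submanifold of a sphere is curved. If $D\ge3d+2$, then for any $M$ and almost every sufficiently small $w\in\mathbb R^D$, the manifold $M_w=\{x+|x|^2w:x\in M\}$ is curved.

*Proof.* On a centered sphere of radius $R$ we have $|a+t(b-a)|^2=R^2-t(1-t)|a-b|^2$. This gives $\kappa=1/(4R)$.

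If a compact manifold is not curved, there are triples $(a,b,t)$ along which $\mathrm{dist}(a+t(b-a),M)=o(t|a-b|^2)$. Pass to a limit. One of three configurations appears.

1. If $a\ne b$ and $t>0$ in the limit, a point $c$ of the manifold lies inside $[a,b]$.
2. If $a\ne b$ and $t=0$, the first inequality in (1) shows that $b-a$ is tangent at $a$.
3. If $a=b$, write the manifold as a graph over its tangent space. For a chord with tangential part $v$, Taylor expansion bounds the distance below by a multiple of $t(|\mathrm{II}(v,v)|-O(|v|^3))$, where $\mathrm{II}$ is the second fundamental form. So some curve $c(\cdot)$ in the manifold has nonzero velocity and zero acceleration at a point.

For $M_w$, each configuration gives an equation $gw=v$. In terms of points, tangent vectors and curves of $M$, the pair $(g,v)$ is respectively
$$\big(|c|^2-(1-t)|a|^2-t|b|^2,\ \ (1-t)a+tb-c\big),$$
$$\big(|b|^2-|a|^2-2\langle a,u\rangle,\ \ u-b+a\big)\quad\text{with }u\in T_aM,$$
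$$\big(2|c'|^2+2\langle c,c''\rangle,\ \ -c''\big).$$
If $v=0$, then $g$ equals $-t(1-t)|a-b|^2$, $|a-b|^2$ or $2|c'|^2$, none of which vanishes. Hence $gw=v$ forces $g\neq0$ and $w=v/g$. This is a smooth function of at most $3d+1<D$ parameters, so its range is a null set. ∎

From now on $M$ is curved, unless stated otherwise.

### 3.2 The segments seen from a test point

Fix $x\in M$. A *triple* $(a,b,t)\in M^2\times(0,\frac12]$ represents the virtual input $z=a+t(b-a)$. We call $a$ its *anchor*. The triple is *visible* if $|z-x|\le\delta$.

Let $\langle r\rangle$ be the smallest number $2^j\delta\ge r$ with integer $j\ge0$. The *scale* of the triple is $\ell=\langle|a-b|\rangle<2$, and its *depth* is $s=\langle t|a-b|\rangle\le\ell$. For real $\ell\in[\delta,2]$ define
$$h(\ell)=\min(\ell,\delta/\ell),\qquad A(\ell)=n\,h(\ell)^d,\qquad N(\ell)=n^2\ell^d\,h(\ell)\,\delta^{d-1}.$$
The next lemma shows that $A(\ell)$ and $N(\ell)$ control the numbers of anchors and of segments visible at scale $\ell$.

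**Lemma 3.2.** A visible triple of scale $\ell$ and depth $s$ satisfies
$$s\lesssim h(\ell),\qquad |a-x|\le2s,\qquad t\le2s/\ell .$$
Let $\Gamma_{s,\ell}$ be the set of pairs $(a,b)$ occurring in such triples, and let $\pi=\ell^d(\delta/s)^{d-1}$. Every section of $\Gamma_{s,\ell}$, with $a$ or $b$ fixed, has $\mu$-measure $\lesssim\pi$. Moreover,
$$\mu^{\otimes2}(\Gamma_{s,\ell})\lesssim s^d\pi,\qquad \mu^{\otimes2}\Big(\bigcup_s\Gamma_{s,\ell}\Big)\lesssim N(\ell)/n^2 .$$

*Proof.* The bounds on $|a-x|$ and $t$ follow from the definitions. If $s>\delta$, curvature gives $\kappa s\ell/4\le\kappa t|a-b|^2\le\delta$. If $s=\delta$, then $s\le2\delta/\ell$. In both cases $s\lesssim h(\ell)$.

For $r\lesssim R$, the part of a ball of radius $R$ lying within $r$ of a line has measure $\lesssim Rr^{d-1}$, because $O(R/r)$ balls of radius $2r$ cover it.

Fix $a$. Then $b\in B(a,\ell)$, which gives the bound $\pi$ when $s=\delta$. If $s>\delta$, then $t\ge s/(2\ell)$. So $b=a+(z-a)/t$ lies within $2\delta\ell/s$ of a line through $a$ and $x$, which again gives $\pi$.

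Fix $b$. Then $a=b+(z-b)/(1-t)$ lies in $B(x,2s)$ and within $2\delta$ of a line through $b$ and $x$. This set has measure $\lesssim s\delta^{d-1}\le\pi$.

Integrating over $a\in B(x,2s)$ gives $s^d\pi=\ell^ds\delta^{d-1}$. Summing over dyadic $s\lesssim h(\ell)$ gives the last bound. ∎

So short segments are few, while long ones help only when an endpoint is already close to $x$. The two effects balance at
$$\varepsilon_\star=n^{-\frac1{2d-1}},\qquad L_\star=n^{\frac1d+\frac1{2d-1}} .$$

**Theorem 3.3 (A limit for all pairwise mixing methods).** Let $U$ be the union of all segments $[X_i,X_j]$. If $L\gtrsim L_\star$, then
$$\liminf_{n\to\infty}\ \mathbb E\ \inf_{f\in\mathcal F_L}\ \sup_{g\in\mathcal F_L,\ g=f\text{ on }U}\|g-\eta\|^2>0 .$$

*Proof.* We first show that $\mathbb P(\mathrm{dist}(x,U)>\delta)$ is bounded below, uniformly in $x$.

By Lemma 3.2, a visible triple of scale above $\varepsilon_\star$ has its anchor in a ball $H=B(x,C\delta/\varepsilon_\star)\supset B(x,\delta)$. Since $\mu(H)\lesssim1/n$, no sample falls in $H$ with probability bounded below.

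Condition on this event; the samples remain i.i.d. Let $\Gamma$ be the symmetric set of pairs of scale at most $\varepsilon_\star$ whose segment meets $B(x,\delta)$. By Lemma 3.2, a given pair belongs to $\Gamma$ with probability $p\lesssim\varepsilon_\star^{d-1}\delta^d\lesssim n^{-2}$.

We now use the clique-counting argument of Moon and Moser (1962). Call a tuple *free* if it contains no pair of $\Gamma$. Let $\phi_r$ be the probability that $r$ samples are free, and let $v(S)$ be the probability that a new sample forms no pair of $\Gamma$ with a member of $S$. Every $r$-tuple satisfies
$$\sum_{i\in S}v(S\setminus i)\le(r-1)v(S)+1 .$$
Integrating over free tuples and using Cauchy–Schwarz gives $r\phi_r^2/\phi_{r-1}\le(r-1)\phi_{r+1}+\phi_r$. So $q_r=1-\phi_{r+1}/\phi_r$ satisfies $(r-1)q_r\le rq_{r-1}$, with $q_1=p$. Hence $\phi_n\ge\prod_{r<n}(1-rp)$, which is bounded below.

Finally, given $f\in\mathcal F_L$, let
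$$g^+(x)=\min\Big(1,\ \min_{z\in U}\big(f(z)+L|x-z|\big)\Big),\qquad g^-(x)=\max\Big(0,\ \max_{z\in U}\big(f(z)-L|x-z|\big)\Big).$$
Both belong to $\mathcal F_L$ and agree with $f$ on $U$. They equal $1$ and $0$ wherever $\mathrm{dist}(x,U)>\delta$. One of them therefore has excess loss at least $\frac14\mu\{x:\mathrm{dist}(x,U)>\delta\}$. ∎

Any criterion that evaluates the model only on segments thus has bad minimizers once $L\gtrsim L_\star$. This holds even if an oracle chooses its weights and labels.

## 4 Local Mixup

### 4.1 Locality graphs and the Lipschitz threshold

Fix $\alpha>0$ and let $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. With the squared loss, the criterion of Baena et al. is
$$\mathcal L(f)=\sum_{i,j=1}^nW_{ij}\ \mathbb E_\lambda\big[f(\lambda X_i+(1-\lambda)X_j)-\lambda Y_i-(1-\lambda)Y_j\big]^2 .$$
Unless stated otherwise, we use the thresholded graph $W_{ij}=\mathbf 1\{|X_i-X_j|\le\varepsilon\}$ with $\varepsilon\in[0,1]$. Then $\varepsilon=0$ is vanilla training and $\varepsilon=1$ is classical *Mixup*.

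**Definition 4.1 (Consistency).** Let $\mathcal F^*$ be the set of minimizers of $\mathcal L$ over $\mathcal F_L$, which is nonempty by Arzelà–Ascoli. Training is *consistent* if
$$R_n=\mathbb E\sup_{f\in\mathcal F^*}\|f-\eta\|^2\to0 .$$

Put $\varepsilon_\flat=n^{-2/(3d-1)}$ and
$$\Lambda(\varepsilon)=\begin{cases}n^{1/d}&\text{if }\varepsilon\le n^{-1/d},\\ (n^2\varepsilon^{d+1})^{1/(d-1)}&\text{if }n^{-1/d}\le\varepsilon\le\varepsilon_\flat,\\ (n^2\varepsilon^{d-1})^{1/d}&\text{if }\varepsilon_\flat\le\varepsilon\le\varepsilon_\star,\\ n^{1/d}/\varepsilon&\text{if }\varepsilon_\star\le\varepsilon\le1.\end{cases}$$
This function is continuous. It rises from $n^{1/d}$, through $\Lambda(\varepsilon_\flat)=\varepsilon_\flat^{-2}$, to its maximum $\Lambda(\varepsilon_\star)=L_\star$. It then falls back to $n^{1/d}$.

**Theorem 4.1 (Exact threshold).** Let $L=L_n\to\infty$, and let $\varepsilon=\varepsilon_n\in[0,1]$ be arbitrary. Training is consistent if and only if
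$$L\ll\Lambda\big(\min(\varepsilon,\varepsilon_\alpha)\big),\qquad\text{where }\ \varepsilon_\alpha=\begin{cases}1&\text{if }\alpha<d/2,\\ \varepsilon_\star&\text{if }\alpha=d/2,\\ \varepsilon_\flat&\text{if }\alpha>d/2.\end{cases}$$

The proof occupies Sections 4.2 to 4.4. The main thresholds are as follows.

| | Vanilla | *Mixup* | *Local Mixup*, best radius |
|---|---|---|---|
| $\alpha<d/2$ | $n^{1/d}$ | $n^{1/d}$ | $L_\star$ |
| $\alpha=d/2$ | $n^{1/d}$ | $L_\star$ | $L_\star$ |
| $\alpha>d/2$ | $n^{1/d}$ | $n^{4/(3d-1)}$ | $n^{4/(3d-1)}$ |

The first row contains the usual choices $\alpha\le1$ as soon as $d\ge3$. There, vanilla training and *Mixup* need $n\gg L^d$ samples. *Local Mixup* needs only $n\gg L^{d(2d-1)/(3d-1)}$, and this exponent is below $2d/3$. Combining Theorems 3.3 and 4.1 gives the following.

**Corollary 4.1.1 (Optimality).** Let $L\to\infty$. If some criterion that evaluates the model only on segments between samples is consistent over $\mathcal F_L$, then so is *Local Mixup* with $\varepsilon=\varepsilon_\star$ and any $\alpha\le d/2$.

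### 4.2 Averaging under a Lipschitz constraint

Orient each virtual sample from its closer endpoint. Then
$$\mathcal L(f)=\int(f(z)-\tilde y)^2\,d\nu,$$
where $\nu$ is a measure on the triples $(X_i,X_j,t)$ with density $\asymp W_{ij}t^{\alpha-1}$ in $t$, and $\tilde y=(1-t)Y_i+tY_j$. Write $\tilde\xi=(1-t)\xi_i+t\xi_j$, and write $\nu(B)$ for the mass of $\{z\in B\}$. Triples with $i=j$ are called *diagonal*. We treat them separately and do not count them in any scale.

Fix $x\in M$. Let $\mathcal U$ be the set of $2L$-Lipschitz maps $u:\mathbb R^D\to[0,1]$ that vanish outside $B(x,\delta)$.

**Lemma 4.2.** Let $f\in\mathcal F^*$, $y\in[0,1]$ and $\gamma\in(0,1]$. For either choice of sign, $\pm(f(x)-y)\ge\gamma$ implies
$$\gamma^2\,\nu\big(B(x,\gamma\delta/4)\big)\le8\sup_{u\in\mathcal U}\ \pm\!\int u(z)(\tilde y-y)\,d\nu .$$

*Proof.* By symmetry, take the plus sign. Let $g=\min(f,\,y+L|\cdot-x|)\in\mathcal F_L$ and $u=f-g\in\mathcal U$. We have $g\ge y$ wherever $u>0$, so
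$$0\ge\mathcal L(f)-\mathcal L(g)=\int\big(u^2+2u(g-\tilde y)\big)d\nu\ge\int u^2d\nu-2\int u(\tilde y-y)\,d\nu .$$
It remains to note that $u\ge\gamma/2$ on $B(x,\gamma\delta/4)$. ∎

Define the typical *mass* and the *effective sample size* of scale $\ell$ by
$$m(\ell)=n^2\delta^d\ell^d\big(h(\ell)/\ell\big)^\alpha,\qquad Z(\ell)=\min\big(A(\ell),N(\ell)\big).$$
We will use three elementary properties.

**(P1)** The function $m$ is proportional to $\ell^d$ for $\ell\le\sqrt\delta$, and to $\ell^{d-2\alpha}$ for $\ell\ge\sqrt\delta$. In particular it is unimodal.

**(P2)** The function $\log Z$ is concave and piecewise linear in $\log\ell$, with slopes in $\{d+1,d,d-1,-d\}$. It increases on $[\delta,\sqrt\delta]$. Also, $N(2\ell)\ge2N(\ell)$.

**(P3)** Let $\delta\le\ell\le1$. Then $Z(\ell)\le\max(1,\delta\Lambda(\ell))^d$. If $\delta\Lambda(\ell)\ge1$, then $Z(\ell)\ge(\delta\Lambda(\ell))^{1/2}$.

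To check (P3), let $\Lambda_1,\Lambda_2,\Lambda_3$ be the last three expressions in the definition of $\Lambda$, so that $\Lambda=\max(n^{1/d},\min_i\Lambda_i)$. Then
$$N=\min\big((\delta\Lambda_1)^{d-1},(\delta\Lambda_2)^d\big),\qquad A=\min\big(n\ell^d,(\delta\Lambda_3)^d\big).$$
Moreover $(n\ell^d)^2\ge(\delta\Lambda_1)^{d-1}$ and $Z\ge\min(n\delta^d,(n\delta^d)^2)$. These relations give both bounds.

Fix $0<\beta\le1/(3d+3)$ with $d\beta<\alpha$. Fix also a power of two $c_0\le\min(1/2,\tau/4)$.

**Lemma 4.3.** Let $\ell$ be a scale, and let the weights $W_{ij}\in[0,1]$ be any functions of the inputs.

(a) The visible triples of scale $\ell$ have expected mass $\lesssim m(\ell)$. Their noise term
$$\Delta_\ell=\sup_{u\in\mathcal U}\Big|\int_{\text{scale }\ell}u(z)\,\tilde\xi\,d\nu\Big|$$
satisfies $\mathbb E\Delta_\ell\lesssim m(\ell)Z(\ell)^{-\beta}$.

(b) For $\gamma\in(0,1]$, let $G_\ell$ be the mass, computed with unit weights, of the triples with $c_0\ell/2<|X_i-X_j|\le c_0\ell$ and $z\in B(x,\gamma\delta/4)$. Then
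$$\mathbb EG_\ell\gtrsim\gamma^{d+\alpha}m(\ell),\qquad \mathbb E|G_\ell-\mathbb EG_\ell|\lesssim m(\ell)Z(\ell)^{-\beta}.$$

*Proof.* Write $h=h(\ell)$. The visible triples of scale $\ell$ and of a given depth $s$ form a *block*.

*Step 1: moments of a block.* One pair contributes mass $\lesssim q:=(s/\ell)^\alpha\delta/s$ to the block. Indeed, if $s>\delta$, then $t\asymp s/\ell$ ranges in an interval of length at most $4\delta/\ell$. If $s=\delta$, then $t\le2\delta/\ell$.

Let $w_i$ be the mass, with unit weights, of the triples of the block that involve sample $i$. By Lemma 3.2, the number of partners of $i$ has mean $\lesssim ns^d\pi$. Given $X_i$, it is binomial with mean $\lesssim n\pi$. Put
$$m_s=qn^2s^d\pi=m(\ell)(s/h)^\alpha,\qquad\psi=(h/s)^d/Z(\ell).$$
Then
$$\mathbb E\sum_iw_i\lesssim m_s,\qquad \mathbb E\sum_iw_i^2\lesssim m_s^2\Big(\frac1{n^2s^d\pi}+\frac1{ns^d}\Big)\lesssim m_s^2\psi .\tag{2}$$
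Summing the first bound over $s\lesssim h$ proves the mass bound in (a).

*Step 2: noise of a block.* In the block we have $a\in B(x,2s)$, $b\in B(x,3\ell)$, $t\le2s/\ell$ and $|P_x(z-x)|\le\delta$. For $\chi\in(0,1]$, partition the ranges of these four quantities into pieces of diameters at most $\chi s$, $\chi\ell$, $\chi s/\ell$ and $\chi\delta$. This gives $J\lesssim\chi^{-(3d+1)}$ deterministic cells.

For two triples in the same cell,
$$Q_x(z-z')=(1-t)Q_x(a-a')+tQ_x(b-b')+(t-t')Q_x(b'-a').$$
By (1), $|Q_x(p-p')|\lesssim|p-p'|\,(|p-x|+|p'-x|)$ for $p,p'\in M$. Each of the three terms is therefore $\lesssim\chi s\ell\lesssim\chi\delta$. So $|z-z'|\lesssim\chi\delta$, and every $u\in\mathcal U$ varies by $O(\chi)$ on a cell.

The integral of $\tilde\xi$ over a cell $C$ has the form $\sum_ic_{iC}\xi_i$. The coefficients $c_{iC}\ge0$ depend only on the inputs, and $\sum_Cc_{iC}\le w_i$. Given the inputs, the $\xi_i$ are independent, centered and bounded by $1$. By Cauchy–Schwarz, the conditional expectation of the noise term of the block is
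$$\lesssim\chi\sum_iw_i+\sum_C\Big(\sum_ic_{iC}^2\Big)^{1/2}\le\chi\sum_iw_i+\Big(J\sum_iw_i^2\Big)^{1/2}.$$
If $\psi\le1$, take $\chi=\psi^{1/(3d+3)}$. Otherwise use the trivial bound $\sum_iw_i$. By (2), the expectation is in both cases
$$\lesssim m_s\psi^\beta=m(\ell)Z(\ell)^{-\beta}(s/h)^{\alpha-d\beta}.$$
Summing over dyadic $s\lesssim h$ proves (a).

*Step 3: fluctuations of $G_\ell$.* Consider the part of a block cut out by a deterministic condition on $(a,b,t)$. Deleting sample $i$ changes its mass by at most $w_i$. By the Efron–Stein inequality, this mass has variance at most $\mathbb E\sum_iw_i^2$. Its mean absolute deviation is thus $\lesssim m_s\min(1,\psi^{1/2})\le m_s\psi^\beta$. All triples counted by $G_\ell$ have the scale $\max(c_0\ell,\delta)\asymp\ell$, so summing over depths gives the second bound in (b).

*Step 4: mean of $G_\ell$.* Put $\ell'=c_0\ell\le\tau/2$ and $r=c_0\gamma\delta/10$. By (1), a geodesic from $x$ reaches a point at distance exactly $3\ell'/4$ from $x$. Hence the points $b$ with $|b-x|\in[0.7\ell',0.8\ell']$ have measure $\gtrsim\ell^d$.

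Take such a $b$, and take $t\le t_0=c_1\gamma h/\ell$, where $c_1\le1/10$ is a small constant. Let $a^*=x-\frac t{1-t}(b-x)$. By (1),
$$\mathrm{dist}(a^*,M)\lesssim t\ell^2\le c_1\gamma\delta .$$
For small $c_1$ this distance is at most $r/2$, so $\mu(B(a^*,r))\gtrsim r^d$. Every $a\in B(a^*,r)$ gives $|z-x|\le r$ and $|a-b|=|z-b|/(1-t)\in[0.6\ell',\ell']$. Therefore
$$\mathbb EG_\ell\gtrsim n^2\ell^dr^dt_0^\alpha\asymp\gamma^{d+\alpha}m(\ell).\qquad∎$$

### 4.3 Below the threshold: the bias/variance trade-off

Let $\mathcal S$ be the set of scales at most $\langle\varepsilon\rangle$. No other scale carries mass, and we ignore the triples at other scales. For $\theta\ge0$, let
$$\mathcal S_\theta=\{\ell\in\mathcal S:Z(\ell)>\theta\}.$$
Write $e(x)=\sup_{f\in\mathcal F^*}|f(x)-\eta(x)|$.

By Lemma 3.2, a visible triple of scale $\ell$ has $|a-x|+t|a-b|\lesssim h(\ell)$. Since $\eta$ is Lipschitz, all visible triples, including diagonal ones, satisfy
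$$|\tilde y-\tilde\xi-\eta(x)|\le\omega:=C\min\big(\max(\varepsilon,\delta),\sqrt\delta\,\big).\tag{3}$$

**Lemma 4.4.** Let $\gamma\in(0,1]$. If $\varepsilon\ge\delta$ and $\mathcal S_\theta\neq\emptyset$, then
$$\mathbb P\big(e(x)>\omega+\gamma\big)\lesssim\theta+\gamma^{-(d+\alpha+2)}\zeta_\theta,\qquad \zeta_\theta=\frac{n\delta^d+\sum_{\ell\in\mathcal S_\theta}m(\ell)Z(\ell)^{-\beta}}{\sum_{\ell\in\mathcal S_\theta}m(\ell)} .$$
If $\varepsilon<\delta$, the same probability is $\lesssim\gamma^{-(2d+2)}(n\delta^d)^{-\beta}$.

*Proof.* Apply Lemma 4.2 with $y=\eta(x)\pm\omega$; there is nothing to prove on a side where $y\notin[0,1]$. By (3), the event $e(x)>\omega+\gamma$ implies
$$\gamma^2\nu\big(B(x,\gamma\delta/4)\big)\le8\sup_{u\in\mathcal U}\Big|\int u\,\tilde\xi\,d\nu\Big| .\tag{4}$$

Suppose $\varepsilon\ge\delta$. By Lemma 3.2 and (P2), the scales with $N(\ell)\le\theta$ have $O(\theta)$ visible pairs in expectation. A visible triple at a scale with $A(\ell)\le\theta$ needs a sample in $B(x,C(\theta/n)^{1/d})$. So, outside an event of probability $O(\theta)$, only scales in $\mathcal S_\theta$ are visible.

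The supremum in (4) is then at most $\sum_{\mathcal S_\theta}\Delta_\ell$ plus the visible diagonal mass, whose mean is $\lesssim n\delta^d$. The mass on the left of (4) is at least $\sum_{\mathcal S_\theta}G_\ell$, since these terms count disjoint sets of pairs of length at most $\varepsilon$. Lemma 4.3 and Markov's inequality, applied to the noise and to the deviation of $\sum G_\ell$ from its mean, give the claim.

Suppose $\varepsilon<\delta$. Treat all visible triples with $W_{ij}=1$, including the diagonal ones, as a single block with $s=\ell=\delta$. Then
$$w_i\lesssim\mathbf 1\{|X_i-x|\le2\delta\}\cdot\#\{j:|X_i-X_j|\le\varepsilon\}.$$
So $\mathbb E\sum w_i\lesssim m_s$ and $\mathbb E\sum w_i^2\lesssim m_s^2\psi$ hold with $m_s=n\delta^d(1+n\varepsilon^d)$ and $\psi=1/(n\delta^d)$. Steps 2 and 3 of Lemma 4.3 apply unchanged. The pairs with $|X_i-x|\le\gamma\delta/8$ and $|X_j-X_i|\le\gamma\varepsilon/4$, including $j=i$, give $\mathbb E\nu(B(x,\gamma\delta/4))\gtrsim\gamma^{2d}m_s$. We conclude from (4) as before. ∎

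*Proof of sufficiency in Theorem 4.1.* Since $\omega\to0$, it suffices to show that the probability in Lemma 4.4 tends to $0$ for each fixed $\gamma$. We may treat the subsequences with $\varepsilon<\delta$ and $\varepsilon\ge\delta$ separately.

For $r<\delta$ we have $\delta\Lambda_1(r)\le(n\delta^d)^{2/(d-1)}$. Hence
$$r<\delta\ \text{ and }\ \delta\Lambda(r)\ge1\quad\Longrightarrow\quad n\delta^d\ge(\delta\Lambda(r))^{1/2}.\tag{5}$$
With $r=\min(\varepsilon,\varepsilon_\alpha)$, this settles the case $\varepsilon<\delta$.

Suppose $\varepsilon\ge\delta$, and let $r_0=\max(\delta,\min(\varepsilon,\varepsilon_\alpha))$. Then $Z(r_0)\to\infty$ by (P3); in the case $\delta>\varepsilon_\alpha$, use $n\delta^d\ge n\varepsilon_\flat^d\to\infty$. Let $r=\max(r_0,\min(\varepsilon,\sqrt\delta))$. By (P2), $Z(r)\ge Z(r_0)$.

By (P1), $r$ maximizes $m$ on $[\delta,\varepsilon]$ for large $n$. For $\alpha>d/2$, this uses $L\ll\varepsilon_\flat^{-2}$, which gives $r=\min(\varepsilon,\sqrt\delta)$. The scale $\ell^\circ=\langle r\rangle$ therefore satisfies
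$$m(\ell^\circ)\asymp\max_{\mathcal S}m,\qquad Z(\ell^\circ)\to\infty .$$

We claim that $\zeta_\theta\to0$ for each fixed $\theta>0$. The term $n\delta^d$ is negligible, because
$$m(\ell^\circ)\gtrsim m\big(\min(\ell^\circ,\sqrt\delta)\big)\ge n\delta^dA(\ell^\circ).\tag{6}$$
Fix $T>\theta$. The scales with $Z>T$ contribute at most $T^{-\beta}$ to $\zeta_\theta$.

By (P2), the scales with $\theta<Z(\ell)\le T$ are bounded in number, and each is separated from $\ell^\circ$ by a number of scales that tends to infinity. Since $Z$ and $m$ are unimodal, these intermediate scales belong to $\mathcal S_\theta$ and have mass $\gtrsim m(\ell)$. So each such $\ell$ contributes $o(1)$ to $\zeta_\theta$.

Letting $T\to\infty$ proves the claim. Letting $\theta\to0$ in Lemma 4.4 finishes the proof. ∎

For the usual values of $\alpha$ the convergence is polynomial.

**Theorem 4.5 (Bias and variance).** Let $\alpha<d/2$. There is $c=c(d,\alpha)>0$ such that, for all $n\ge2$, $L\ge1$ and $\varepsilon\in[0,1]$,
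$$R_n\lesssim\underbrace{L^{-2}+\min(\varepsilon^2,L^{-1})}_{\text{bias}}+\underbrace{\big(L/\Lambda(\varepsilon)\big)^{c}}_{\text{variance}} .$$

*Proof.* We may assume $L\le\Lambda(\varepsilon)$. Decrease $\beta$ so that $(d+1)\beta<d-2\alpha$.

Suppose $\varepsilon\ge\delta$. By (P1) and (P2), every $\ell\in\mathcal S$ satisfies
$$m(\ell)Z(\ell)^{-\beta}\lesssim(\ell/\varepsilon)^{d-2\alpha-(d+1)\beta}\,m(\varepsilon)Z(\varepsilon)^{-\beta}.$$
Summing, and using (6) with $\ell^\circ=\langle\varepsilon\rangle$ and then (P3), we get $\zeta_0\lesssim Z(\varepsilon)^{-\beta}\le(L/\Lambda(\varepsilon))^{\beta/2}$. If $\varepsilon<\delta$, use (5) instead.

In both cases Lemma 4.4 gives
$$R_n\lesssim\omega^2+\gamma^2+\gamma^{-(2d+2)}\big(L/\Lambda(\varepsilon)\big)^{\beta/2}.$$
Optimizing over $\gamma$ gives the result with $c=\beta/(2d+4)$. ∎

The variance term is U-shaped in $\varepsilon$. By Theorem 4.1, its increasing branch is not an artifact of the proof.

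**Corollary 4.5.1.** Let $\alpha<d/2$.

(a) *Other graphs.* Let $\varepsilon\ge1/L$. If the weights depend only on the inputs and
$$\mathbf 1\{0<|X_i-X_j|\le\varepsilon\}\lesssim W_{ij}\lesssim e^{-|X_i-X_j|/\varepsilon},$$
then $R_n\lesssim L^{-1}+(L/\Lambda(\varepsilon))^c$. In particular, the exponential graph of range $\varepsilon_\star$ and the $K$-nearest neighbor graph with $K\asymp n^{(d-1)/(2d-1)}$ are consistent for $n^{1/d}\le L\ll L_\star$.

(b) *Approximate minimizers.* Let $\varepsilon\ge1/L$ and $1\ll L\ll\Lambda(\varepsilon)$. Consistency still holds if $\mathcal F^*$ is replaced by the set of $f\in\mathcal F_L$ with $\mathcal L(f)\le\min_{\mathcal F_L}\mathcal L+g_n$, where $g_n\ll n^2\varepsilon^d\min(1,(L\varepsilon^2)^{-\alpha})$.

(c) *Manifolds with intrusion.* If $L\varepsilon^2\le1$, Theorem 4.5 holds without assuming that $M$ is curved. In particular, $\varepsilon=\varepsilon_\flat$ is consistent on every $M$ for $1\ll L\ll n^{4/(3d-1)}$.

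*Proof.* (a) Symmetrizing $W$ does not change the criterion. In Lemma 4.4, take $\theta=0$ and $\omega=C\sqrt\delta$. The lower bound on the mass is unchanged. Each new scale $\ell>\langle\varepsilon\rangle$ adds $O(e^{-\ell/(2\varepsilon)}m(\ell)Z(\ell)^{-\beta})$ to the expected noise. Since $mZ^{-\beta}$ grows at most polynomially in $\ell/\varepsilon$, these terms sum to $O(m(\varepsilon)Z(\varepsilon)^{-\beta})$.

For the nearest neighbor graph, Chernoff's bound shows that all $K$-th neighbor distances are $\asymp\varepsilon_\star$ outside an event of probability $O(ne^{-c'K})$. Outside that event, the condition on $W$ holds with some $\varepsilon\asymp\varepsilon_\star$.

(b) Let $f^*\in\mathcal F^*$. By convexity of $\mathcal F_L$, we have $\int(f-f^*)^2d\nu\le g_n$. Fix $\gamma$. By Lemma 4.3(b), $\nu(B(x,\gamma\delta/4))\gtrsim\gamma^{d+\alpha}m(\varepsilon)$ outside a set of points $x$ of vanishing expected measure. If also $|f(x)-f^*(x)|\ge\gamma$, then
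$$\int_{B(x,\delta)}(f-f^*)^2d\nu\gtrsim\gamma^{d+\alpha+2}m(\varepsilon).$$
The integral of the left side against $\mu(dx)$ is $\lesssim\delta^dg_n\ll m(\varepsilon)$. So these points also have vanishing measure.

(c) Curvature was used only to obtain $s\lesssim h(\ell)$ in Lemma 3.2. Here every $\ell\in\mathcal S$ is at most $2\sqrt\delta$, so $s\le\ell\le4h(\ell)$ holds automatically. ∎

Part (b) covers any $L$-Lipschitz network with outputs in $[0,1]$ that reaches this training accuracy, whatever its size and optimizer.

### 4.4 Above the threshold

We show that a bounded number of labels controls nearly all the mass near a test point. With probability bounded below, these labels all err in the same direction. The next lemma proves necessity in Theorem 4.1, since every sequence has a subsequence along which $\max_{\mathcal S}Z$ is bounded or tends to infinity.

**Lemma 4.6.** Suppose that $L\gtrsim\Lambda(\min(\varepsilon,\varepsilon_\alpha))$ along a sequence of values of $n$.

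(a) If $\max_{\mathcal S}Z$ is bounded, then $\liminf R_n>0$.

(b) If $\max_{\mathcal S}Z\to\infty$, then even $\liminf\mathbb E\inf_{f\in\mathcal F^*}\|f-\eta\|^2>0$.

*Proof.* Since $\Lambda\ge n^{1/d}$, the quantity $n\delta^d$ is bounded. Put $\rho=\sigma^2/4$. As $\xi$ is centered and $|\xi|\le1$, we have $\mathbb E[\xi_+\mid X]\ge\sigma^2/2$. Hence $\mathbb P(\xi\ge\rho\mid X)\ge\rho$, and in particular $\eta\le1-\rho$. Fix $x\in M$ and let $y=\eta(x)+\rho/2$.

*Step 1: a small set of labels.* Let $T$ be a large constant. Let $I$ consist of

- all samples in $B(x,\delta+C(T/n)^{1/d})$, and
- both endpoints of every pair with a visible triple at a scale where $N(\ell)\le T^3$.

The set $I$ depends only on the inputs. By Lemma 3.2 and (P2), $\mathbb E|I|\lesssim T^3$. So $|I|\le T'$ with probability at least $5/6$, for a constant $T'$ depending on $T$.

Consider a visible triple at a scale with $Z(\ell)\le T$. If $N(\ell)\le T^3$, both its endpoints are in $I$. Otherwise $A(\ell)\le T$, so its anchor is in $I$, and
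$$T\le\frac{N(\ell)}{A(\ell)^2}=\Big(\frac\ell{h(\ell)}\Big)^d\Big(\frac\delta{h(\ell)}\Big)^{d-1}\lesssim\Big(\frac\ell{h(\ell)}\Big)^d .$$
In that case $t\lesssim h(\ell)/\ell\lesssim T^{-1/d}$, so $t\le\rho/8$ when $T$ is large.

Let $\Omega$ be the event that $\xi_i\ge\rho$ for all $i\in I$. Given inputs with $|I|\le T'$, it has probability at least $\rho^{T'}$. On $\Omega$, the triples just considered and the visible diagonal triples have $\tilde\xi\ge3\rho/4$. By (3), for large $n$,
$$\text{on }\Omega,\text{ every visible triple has }\tilde y\ge y,\text{ unless its scale is in }\mathcal S_T.\tag{7}$$

*Step 2: proof of (a).* Take $T$ so large that $\mathcal S_T$ is empty. Let $f\in\mathcal F^*$. On $\Omega$, by (7), replacing $f$ by $\max(f,\,y-L|\cdot-x|)$ only moves predictions toward their labels. So some minimizer is at least $y$ at $x$.

By strict convexity and continuity, all minimizers agree on the support of the virtual inputs. Their pointwise supremum $f^+$ is therefore a minimizer. We have shown that $\mathbb P(f^+(x)\ge\eta(x)+\rho/2)\ge\frac56\rho^{T'}$ for every $x$. Integrating over $x$ proves (a).

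*Step 3: a dominant scale in case (b).* If $\varepsilon<\delta$, then $\mathcal S=\{\delta\}$ and $Z(\delta)$ is bounded. If $\alpha=d/2$, or if $\alpha>d/2$ and $\varepsilon\le\varepsilon_\flat$, then $\Lambda(\min(\varepsilon,\varepsilon_\alpha))$ is the maximum of $\Lambda$ on $[0,\varepsilon]$, and (P3) bounds $\max_{\mathcal S}Z$. Thus in case (b), for large $n$, we have $\varepsilon\ge\delta$ and one of the following:

1. $\alpha<d/2$, and $Z(\langle\varepsilon\rangle)$ is bounded by (P3).
2. $\alpha>d/2$ and $\delta\lesssim\varepsilon_\flat^2$. Then $Z(\ell)\le N(\sqrt\delta)=n^2\delta^{(3d-1)/2}$ is bounded for all $\ell\le\sqrt\delta$.

Let $T_0$ be a constant above these bounds. Let $\ell^*$ be the largest scale of $\mathcal S_{T_0}$ in case 1, and the smallest in case 2. A neighboring scale has $Z\le T_0$, so (P2) gives $T_0<Z(\ell^*)\le2^{d+1}T_0$.

Each step away from $\ell^*$ inside $\mathcal S_{T_0}$ multiplies $Z$ by at most $2^{d+1}$. By (P1), it divides $m$ by at least $2^{|d-2\alpha|}$. Hence, for $T\ge T_0$,
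$$\sum_{\ell\in\mathcal S_T}m(\ell)\lesssim(T_0/T)^{|d-2\alpha|/(d+1)}\,m(\ell^*).\tag{8}$$

*Step 4: proof of (b).* Let $\gamma=\rho/4$. By Lemma 4.3(b), we can fix $T_0$ so large that, with probability at least $5/6$,
$$\nu\big(B(x,\gamma\delta/4)\big)\ge c_2\gamma^{d+\alpha}m(\ell^*).$$
By Lemma 4.3(a) and (8), we can then fix $T$ so large that, with probability at least $5/6$, the visible mass at scales in $\mathcal S_T$ is less than $c_2\gamma^{d+\alpha+2}m(\ell^*)/8$.

These two events and $\{|I|\le T'\}$ depend only on the inputs. So they hold together with $\Omega$ with probability at least $\rho^{T'}/2$. In that case (7) gives
$$8\sup_{u\in\mathcal U}\int u\,(y-\tilde y)\,d\nu<\gamma^2\nu\big(B(x,\gamma\delta/4)\big).$$
By Lemma 4.2, every $f\in\mathcal F^*$ then satisfies $f(x)>y-\gamma=\eta(x)+\rho/4$. Integrating over $x$ proves (b). ∎

### 4.5 Fitting the noisy labels

The advantage of *Local Mixup* does not come from failing to fit the training set. Nor does it depend on which minimizer is selected.

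**Theorem 4.7 (Locality makes overfitting benign).** Let $\alpha<d/2$ and
$$n^{\frac1d+\frac{\alpha}{d(2d-1)}}\ll L\ll n^{\frac1d+\frac1{2d-1}} .$$
For both $\varepsilon=\varepsilon_\star$ and $\varepsilon=1$, the loss on the original training set vanishes:
$$\mathbb E\sup_{f\in\mathcal F^*}\frac1n\sum_{i=1}^n\big(f(X_i)-Y_i\big)^2\to0 .$$
For *Local Mixup* with $\varepsilon=\varepsilon_\star$,
$$\mathbb E\sup_{f\in\mathcal F^*}\|f-\eta\|^2\lesssim L^{-1}+(L/L_\star)^c\to0 .$$
For classical *Mixup*,
$$\liminf_{n\to\infty}\mathbb E\inf_{f\in\mathcal F^*}\|f-\eta\|^2>0 .$$

*Proof.* The second claim is Theorem 4.5. For the third, $L\gg\Lambda(1)$, while $Z(\varepsilon_\star)\to\infty$ by (P3). So Lemma 4.6(b) applies.

For the first claim, fix $\gamma\in(0,1]$ and condition on $X_1=x$. Since $n\delta^d\to0$, with probability tending to one no other sample lies in $B(x,\delta/\gamma)$. Then every visible triple involving sample $1$ has $|\tilde y-Y_1|\le\gamma$, and no other diagonal triple is visible.

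Also with probability tending to one, sample $1$ has $\gtrsim n\varepsilon^d$ neighbors. Each contributes all $t\le\gamma\delta/(4\varepsilon)$ to $B(x,\gamma\delta/4)$, so
$$\nu\big(B(x,\gamma\delta/4)\big)\gtrsim\gamma^\alpha n\varepsilon^{d-\alpha}\delta^\alpha .$$

By Lemma 4.3(a) and (P1), the visible off-diagonal triples not involving sample $1$ have expected mass $\lesssim m(\varepsilon)\le n^2\delta^{d+\alpha}\varepsilon^{d-2\alpha}$. The ratio of this mass to the previous one is $O(\gamma^{-\alpha}n\delta^d\varepsilon^{-\alpha})$, which tends to $0$ for both radii.

Lemma 4.2 with $y=Y_1\pm\gamma$ now gives $\sup_{f\in\mathcal F^*}|f(X_1)-Y_1|\le2\gamma$ with probability tending to one. Exchangeability concludes the proof. ∎

### 4.6 Discussion

The critical value $\alpha=d/2$ has a heuristic reading. Under classical *Mixup*, a sample at distance $s\in[\delta,\sqrt\delta]$ from the test point receives weight of order $s^{-2(d-\alpha)}$, up to a common factor, when $\alpha<d$. For $\alpha<d/2$, the nearest samples dominate. At $\alpha=d/2$, the weight is $s^{-d}$, the consistent Hilbert kernel of Devroye et al. (1998). For larger $\alpha$, little mass lies near the endpoints, and long segments lose their influence near the data. A Beta parameter of the order of the intrinsic dimension thus acts as an implicit form of locality.

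The results have limits. They concern the squared loss, fixed intrinsic dimension, and graphs built on the whole training set. The thresholds are exact, but the exponent $c$ is not optimized. Theorem 3.3 and Lemma 4.6(a) concern the worst minimizer, so an additional inductive bias could still select a good one. No such selection is possible for classical *Mixup* in Theorem 4.7.

## 5 Conclusion

We determined when *Local Mixup* is consistent over Lipschitz models on a curved manifold, for every radius and every Beta parameter. The averaging effect found by Baena et al. in dimension one persists in higher dimension, where the Lipschitz constraint takes the place of overlapping segments. For the usual mixing laws, classical *Mixup* tolerates no larger a Lipschitz constant than vanilla training, while an intermediate radius reaches the limit of all pairwise mixing methods. Sharp rates below the threshold, and the thresholds for mixing more than two samples, remain open.
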